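# EQUILIBRIUM DENOISERS SOLVE SPARSE FORMULAS UP TO THE CLUSTERING SCALE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equilibrium diffusion language models repeat one denoiser until its stay probability signals a valid solution. Their guarantees assume the population-optimal denoiser and allow exponentially many calls. We prove a fast guarantee for a small trained model on $k$-SAT and not-all-equal $k$-SAT, for large fixed $k$. The model has three parameters over two hand-specified features. It is fitted by weighted denoising cross-entropy to any one solution of one random formula, and is run with damped parallel updates. Its stay probability recognizes validity exactly. On $L$ variables, it finds a solution with high probability in $(\ln L)^{O(1)}$ calls for **every** not-all-equal formula with girth at least $G(k)\ln\ln L$ and maximum degree at most $(1-o_k(1))2^{k-1}\ln k$. This degree exceeds the local lemma bound by a factor of order $k\ln k$. The same call bound holds for random $k$-SAT up to density $(1-o_k(1))2^k\ln k/k$, whereas fixed-order masked diffusion with a belief propagation denoiser is known to fail at density $O(2^k/k)$. The proof also shows that $k$-uniform hypergraphs of girth $k^{O(1)}$ and maximum degree $(1-o_k(1))2^{k-1}\ln k$ are 2-colorable.

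## 1 INTRODUCTION

Equilibrium Diffusion Language Models (EqDLM; Anonymous, 2027) start from the observation that a reasoning task needs only one correct answer. A time-independent denoiser is trained on corrupted solutions and applied repeatedly. Generation stops when the model is likely to reproduce its input.

The theory of EqDLM concerns the unrestricted minimizer of the loss. That model computes exact posterior marginals of the data, so it already encodes the frequencies that the method sets out to ignore. This leaves the motivating question open. *Can denoising cross-entropy train a model that is far too small to represent the data, yet finds and recognizes solutions of a difficult problem in few parallel calls?*

We answer yes for Boolean formulas with constraints of large width $k$. Write $M=2^k$ for SAT and $M=2^{k-1}$ for not-all-equal SAT (NAE). Difficulty is measured by the *degree*, the number of constraints containing a variable. Three scales matter:

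- Up to degree about $M/(ek)$, the local lemma solves every formula (Erdős & Lovász, 1975; Moser & Tardos, 2010).
- At degree of order $M$, masked generation with belief propagation fails on random SAT (Coja-Oghlan, 2011).
- At degree about $M\ln k$, the solutions of a random formula shatter into clusters (Achlioptas & Coja-Oghlan, 2008). We know of no efficient algorithm that passes this scale by a constant factor.

Our model reaches the third scale, and for NAE it does so on worst-case formulas without short cycles. The contributions are:

1. We show that cross-entropy training on one solved formula gives exact recognition, whichever solution is demonstrated (Section 3.2, Theorem 1).
2. We prove that the trained model converges in polylogarithmically many calls on sparse formulas of degree up to $M(\ln k-\ln\ln k-11)$. Signs are random for SAT and may be adversarial for NAE (Sections 3.2–3.3, Theorem 2).
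3. We deduce a separation from masked diffusion with belief propagation, and a coloring theorem for hypergraphs of large constant girth (Section 4, Theorem 3).

The results are asymptotic and the constants are very large. The features are specified by hand, and we make no claim about neural denoisers.

## 2 Background

**Formulas.** A formula $\Phi$ has $L$ Boolean variables. Each constraint involves $k$ distinct variables. A SAT constraint forbids one pattern on them, and an NAE constraint forbids a pattern and its complement. There are thus $M$ possible choices, called *signs*, on a given $k$-set. Hypergraph 2-coloring is NAE with the constant patterns forbidden. Let $\mathcal S(\Phi)$ be the set of solutions.

The variable sets of the constraints form the *hypergraph* of $\Phi$. Its *girth* is half the length of the shortest cycle in the variable–constraint incidence graph. A *random formula* has $m$ independent uniform constraints, and its mean degree is $km/L$.

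**Equilibrium generation.** A factorized denoiser predicts a distribution $p_x(\cdot\mid z,\Phi)$ for each position $x$ of a candidate $z$. The *stay probability* is $p(z\mid z,\Phi)=\prod_xp_x(z_x\mid z,\Phi)$. EqDLM accepts $z$ when this exceeds a threshold, and otherwise lets a sampler propose the next candidate.

**Conventions.** Throughout, $k$ is fixed and exceeds an absolute constant, and $L$ is sufficiently large in terms of $k$. We set
$$D=M(\ln k-\ln\ln k-11).$$

## 3 A Three-Parameter Equilibrium Model

We define the model (Section 3.1), state its guarantees (Section 3.2), and identify formulas to which they apply (Section 3.3). All proofs are in Appendix B.

### 3.1 Learning and generation

**The denoiser.** A variable is *flagged* if it lies in a violated constraint. It *supports* a satisfied constraint if flipping it would violate that constraint. These two features define three classes:

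- *idle* (I): not flagged;
- *free* (F): flagged, and supporting no constraint;
- *blocked* (B): flagged, and supporting some constraint.

The model $p_u$ has parameters $u=(u_I,u_F,u_B)\in[0,1]^3$. It predicts that a token of class $A$ differs from its source with probability $u_A$. One call takes time linear in the size of the formula.

**Learning from one solution.** Let $X$ solve a training formula $\Phi_0$. Obtain $Z$ by flipping each token independently with probability $\theta=k^{-505}$, which is uniform-token corruption at level $2\theta$. We minimize the denoising cross-entropy with weight $w\ge1$ on the clean input:
$$\mathcal L(u)=-\mathbb E_Z\ln p_u(X\mid Z,\Phi_0)-w\ln p_u(X\mid X,\Phi_0).\tag{1}$$

**Updating and stopping.** Generation starts from a uniform string. It stops when the stay probability exceeds $\tau=1-k^{-508}$. Otherwise each token is independently redrawn from its prediction with probability $h=k^{-500}$, and kept with probability $1-h$. The sampler has no clock and no memory (Appendix A).

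### 3.2 Recognition and convergence

**Recognizing valid solutions.** At low noise, a single corruption can make the corrupted token free. Making it blocked requires a second corruption nearby. Cross-entropy therefore learns to change free tokens much more often than blocked ones.

**Theorem 1 (Learning and recognition).** *Let $\Phi_0$ be a random SAT or NAE formula with $L_0$ variables and mean degree in $[3M,M\ln k]$. With probability tending to one as $L_0\to\infty$, for every $X\in\mathcal S(\Phi_0)$ and every $w\geq1$, the minimizer of (1) satisfies*
$$u_I\le\frac1w,\qquad u_F\ge\frac1{8k^2},\qquad \frac{\theta}{8k^2}\le u_B\le8k^2\theta.\tag{2}$$
*If (2) holds and $k^{508}<L\le\sqrt w$, then for every formula $\Phi$ on $L$ variables and every $z$,*
$$p_u(z\mid z,\Phi)>\tau\iff z\in\mathcal S(\Phi).$$

**From recognition to generation.** For a set $T$ of constraints, let $V(T)$ be the set of their variables, and put
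$$\operatorname{ex}(T)=1+(k-1)|T|-|V(T)|,\qquad \operatorname{load}(T)=\sum_{x\in V(T):\ \deg x>D}\frac{\deg x}{D}.$$
For connected $T$, the excess $\operatorname{ex}(T)$ counts independent cycles. Let $\delta=(kD)^{-k^{601}}$. We call a hypergraph *sparse* if every set $T$ of at most $\ln^2L$ constraints satisfies:

- **(S1)** $\operatorname{ex}(T)\le\delta|T|+2$.
- **(S2)** If $T$ is connected, then $\operatorname{load}(T)\le2^{-k/2}(|T|+\ln L)$.

Condition (S2) is automatic when the maximum degree is at most $D$.

**Theorem 2 (Convergence in polylogarithmically many calls).** *Let $u$ satisfy (2) with $w\ge L^2$, and let $\Phi$ have a sparse hypergraph on $L$ variables. Assume one of the following:*

*(a) $\Phi$ is a SAT or NAE formula with independent uniform signs.*

*(b) $\Phi$ is an NAE formula with arbitrary signs and maximum degree at most $D$.*

*Then the sampler returns a solution within $(\ln L)^{1200}$ calls with probability at least $1-L^{-1/2}$. In case (b), the probability is over the sampler alone.*

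**Why the updates converge.** A variable supports nothing with probability about $e^{-D/M}$. A violated constraint therefore has about $ke^{-D/M}=e^{11}\ln k$ free variables. This calculation also underlies the Fix algorithm of Coja-Oghlan (2010).

The difficulty is that a positive fraction of constraints need blocked flips, that simultaneous flips interfere, and that a memoryless chain can undo its repairs. We show that, after a constant number of rounds, all these failures are confined forever to components of logarithmic size, each of which is then solved quickly. For (b), we observe that on a tree a random initial assignment is equivalent to random NAE signs. Each independent cycle costs only a factor of two in probability.

### 3.3 Which formulas are sparse?

**Proposition 1 (Sparse hypergraphs).** *There is a constant $G(k)$ such that every hypergraph with maximum degree at most $D$ and girth at least $G(k)\ln\ln L$ is sparse. The hypergraph of a random formula with mean degree at most $D-M$ is sparse with probability $1-o(1)$.*

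## 4 Consequences

In the two corollaries, the model is trained as in Theorem 1 with $w\ge L^2$. Both follow directly from Theorem 2 and Proposition 1.

### 4.1 Worst-case formulas

**Corollary 1.** *On every NAE formula with girth at least $G(k)\ln\ln L$ and maximum degree at most $2^{k-1}(\ln k-\ln\ln k-11)$, the sampler returns a solution in $(\ln L)^{O(1)}$ calls with probability $1-o(1)$.*

An NAE solution also satisfies the corresponding SAT formula, so this solves every $k$-CNF with the same girth and degree. For existence alone, the girth need not grow with $L$.

**Theorem 3 (Coloring at constant girth).** *For large $k$, every finite $k$-uniform hypergraph with girth at least $k^{505}$ and maximum degree at most $2^{k-1}(\ln k-\ln\ln k-11)$ is 2-colorable. The same holds for NAE formulas with arbitrary signs.*

The best earlier bound we know is degree $c\,2^k$, by Kozik & Shabanov (2016). Their theorem needs only girth three.

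### 4.2 Random $k$-SAT

**Corollary 2.** *On random $k$-SAT with $m/L\le(2^k/k)(\ln k-\ln\ln k-12)$, the sampler returns a solution in $(\ln L)^{O(1)}$ calls with probability $1-o(1)$.*

Masked diffusion that reveals one token per call in a fixed order, using belief propagation as its denoiser, is belief propagation guided decimation (see Bhatt et al., 2026). Coja-Oghlan (2011, Theorem 1) proves that there is an absolute constant $\rho_0$ with the following property. At any density in $[\rho_02^k/k,\ 2^k\ln2]$, with high probability over the formula, this procedure succeeds with probability $e^{-\Omega(L)}$, however many message-passing iterations it uses. The equilibrium model thus reaches a density larger by a factor of order $\ln k$, with polylogarithmically many calls in place of $L$.

## 5 Conclusion

Denoising cross-entropy can produce a fast solver without learning the data distribution. For wide, sparse formulas, one solved example fixes three parameters that recognize validity exactly and reach the clustering scale in polylogarithmically many parallel calls. Whether the same holds with learned features, or at small width, remains open.

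## REFERENCES

D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

Anonymous. Equilibrium diffusion language models. Submitted to *ICLR*, 2027.

arXiv:2612.35227. Sampling solutions of random $k$-SAT up to the reconstruction threshold. 2026.

arXiv:2612.37672. Single-site Glauber dynamics samples solutions of random $k$-SAT up to reconstruction. 2026.

J. Beck. An algorithmic approach to the Lovász local lemma I. *Random Structures & Algorithms*, 1991.

A. Bhatt, M. Gupta, G. Kolossov, and A. Montanari. Generating from discrete distributions using diffusions: Insights from random constraint satisfaction problems. arXiv:2603.20589, 2026.

G. Bresler and B. Huang. The algorithmic phase transition of random $k$-SAT for low degree polynomials. *FOCS*, 2021.

A. Coja-Oghlan. A better algorithm for random $k$-SAT. *SIAM Journal on Computing*, 2010. arXiv:0902.3583.

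A. Coja-Oghlan. On belief propagation guided decimation for random $k$-SAT. *SODA*, 2011. arXiv:1007.1328.

A. Coja-Oghlan and A. Frieze. Analyzing Walksat on random formulas. *SIAM Journal on Computing*, 2014. arXiv:1106.0120.

P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.

J. Kozik and D. Shabanov. Improved algorithms for colorings of simple hypergraphs and applications. *Journal of Combinatorial Theory B*, 2016.

M. Molloy and B. Reed. *Graph Colouring and the Probabilistic Method*. Springer, 2002.

R. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 2010.

C. Papadimitriou. On selecting a satisfying truth assignment. *FOCS*, 1991.

S. Seitz, M. Alava, and P. Orponen. Focused local search for random 3-satisfiability. arXiv:cond-mat/0501707, 2005.

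B. Selman, H. Kautz, and B. Cohen. Noise strategies for improving local search. *AAAI*, 1994.

## A SAMPLING ALGORITHM

**Algorithm 1** Damped categorical sampling with threshold stopping.

1. Draw $z$ uniformly from $\{0,1\}^L$.
2. Compute the class $A(x)$ of each variable $x$. This is one model call.
3. If $\prod_x(1-u_{A(x)})>\tau$, return $z$.
4. Flip each $z_x$ independently with probability $hu_{A(x)}$, and go to step 2.

## B PROOFS

Section B.1 analyzes training. Sections B.2–B.3 confine the dynamics to the neighborhood of a core. Section B.4 shows that the core has small components, and Section B.5 solves them. Sections B.6–B.7 prove Proposition 1 and Theorem 3.

### B.1 What the denoiser learns

*Proof of Theorem 1.* Until (2) is proved, write $L$ for $L_0$. Let $\rho M$ be the mean degree, so $3\le\rho\le\ln k$. Call a constraint *critical* if it has a supporter, which is then unique. We claim that, with high probability, every $X\in\{0,1\}^L$ satisfies:

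- **(T1)** For each $j\ge1$, at most $k^jL$ forbidden patterns, counted over all constraints, are at Hamming distance $j$ from $X$.
- **(T2)** At least $L/2$ variables support a constraint.
- **(T3)** At least $0.9L$ variables lie in a critical constraint that they do not support.
- **(T4)** At most $0.1L$ variables lie in a constraint that shares two or more variables with another.

The expected number of pairs of constraints in (T4) is $O_k(1)$, so (T4) follows from Markov's inequality. For the other three, make the number of constraints Poisson with mean $m$ and fix $X$. Conditioning back on $m$ costs a factor $O_k(\sqrt L)$.

The count in (T1) is at most twice a Poisson variable of mean at most $\rho k^{j-1}L$. It exceeds $k^jL$ with probability at most $e^{-kL/4}$.

The variables support independent $\mathrm{Poisson}(\rho)$ numbers of constraints. So (T2) fails with probability at most $2^Le^{-3L/2}$.

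For a fixed set of $\lceil L/10\rceil$ variables, the number of critical constraints with a non-supporter in that set is Poisson with mean at least $\rho L(1-0.9^{k-1})\ge2L$. So (T3) fails with probability at most $2^Le^{-2L}$.

Since $4e^{-3/2}<1$, a union bound over $X$ proves the claim.

Now let $X$ be a solution. Let $n_A$ be the expected number of tokens of class $A$ in $Z$, and $c_A$ the expected number of those that are corrupted. Minimizing (1) gives
$$u_F=\frac{c_F}{n_F},\qquad u_B=\frac{c_B}{n_B},\qquad u_I=\frac{c_I}{n_I+wL}\le\frac1w.$$

A forbidden pattern at distance $j$ appears in $Z$ with probability at most $\theta^j$. For a corrupted token to support a constraint through that pattern, the $j$ differing positions and this further token must all be corrupted. Hence (T1) gives
$$n_F+n_B\le k\sum_{j\ge1}k^jL\theta^j\le2k^2\theta L,\qquad c_B\le k\sum_{j\ge1}k^jL\theta^{j+1}\le2k^2\theta^2L.$$

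If a supporter is the only corrupted variable of its constraint, it is flagged. By (T2), $c_F+c_B\ge\frac L2\theta(1-\theta)^{k-1}$, so $c_F\ge\theta L/4$.

By (T2)–(T4), at least $0.3L$ variables $y$ support some $C'$ and lie in a constraint $C$ supported by some $x\ne y$, with $C\cap C'=\{y\}$. If only $x$ is corrupted in $C\cup C'$, then $y$ is blocked. If exactly $x$ and $y$ are corrupted, then $C'$ is violated and $y$ supports $C$, so $y$ is blocked and corrupted. Therefore $n_B\ge\theta L/4$ and $c_B\ge\theta^2L/4$. These bounds give (2).

Finally, take a test formula on $L$ variables. At a solution, the stay probability is $(1-u_I)^L\ge1-1/L>\tau$. At an invalid input some token is flagged, so it is at most $1-\theta/(8k^2)\le\tau$. □

### B.2 Marks, queries, and seeds

Put $a=hu_F$ and $b=hu_B$. By (2),
$$a\le k^{-500},\qquad k^{-1100}\le b\le k^{-500}a.\tag{3}$$
We analyze the *focused chain* $(Z_i)$. Free variables flip with probability $a$, blocked variables with probability $b$, and idle variables never flip. Round $i$ takes $Z_i$ to $Z_{i+1}$. Set $R=\lceil1/a\rceil\le k^{600}$ and $\sigma=Z_R$.

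**Marks.** Give each variable $R$ *early* entries and an infinite list of *late* entries, all independent and uniform on $[0,1]$. Rounds $0,\dots,R-1$ use the early entries in order. From round $R$ on, a variable reads its next late entry only when it is flagged.

An entry below $a$ is a *mark*, and an entry below $b$ is a *strong mark*. A free variable flips on a mark, and a blocked variable flips on a strong mark. Let $\nu(x)$ be the number of early marks of $x$. The *card* of $x$ consists of its early entries and its first $R$ late entries.

**Queries.** A query asks whether a given pattern is forbidden by a constraint $C$. Write $z^x$ for $z$ with $x$ flipped. We query the restrictions to $C$ of the following strings, in chronological order, breaking ties by variable index:

1. $Z_0$.
2. $Z_i^x$ and, after the round, $Z_{i+1}$, whenever $x\in C$ has a mark in round $i<R$.
3. $\sigma^x$ for each $x\in C$.
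4. $(\sigma^x)^y$ for each pair of distinct $x,y\in C$.

The answers in items 1–2 suffice to run the first $R$ rounds. The number of queries to $C$ is at most
$$Q(C)=k^2+2\sum_{x\in C}\nu(x).$$

A constraint is *discovered* at its first positive answer. Discovered constraints are *light* and have *cost* 1. Every other constraint is *heavy*, and its cost is the distance from $\sigma$ to its nearest forbidden pattern. That distance is at least 3.

The *first test* of $x$ is the first batch of queries of the form $Z_i^x$ or $\sigma^x$. Call $x$ *lucky* if no constraint is discovered at its first test.

**Seeds.** We use the following terms.

- A *starter* is a lucky variable with an early mark.
- A *spare* is a lucky variable with no early mark and with a late mark on its card.
- A variable is *rash* if its card has a strong mark or more than $k$ marks.
- Two non-rash variables *clash* if their cards have a mark in the same position.
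- A light constraint is *bad* if it has no starter, has fewer than three spares, or contains a clashing pair.

The *seeds* of a set $T$ are the rash variables in $V(T)$ and the bad constraints in $T$.

**Lemma 1.** *(i) A lucky variable that lies in no bad constraint supports no constraint at its first test. (ii) Every constraint violated by $\sigma$ is light, and it contains a rash variable or a variable of a bad constraint.*

*Proof.* (i) Suppose the lucky variable $x$ supports $C$ at its first test. Then $C$ was discovered earlier, by a pattern in which $x$ has its initial value. So $C$ forbids two patterns that differ at $x$, and they must be complementary. A variable with no early mark has its initial value in every query of items 1–3 except its own test. Hence $C$ has at most two such variables. It thus has at most two spares and is bad, a contradiction.

(ii) Let $\sigma$ violate $C$. The restriction of $\sigma$ to $C$ has been queried, so $C$ is light. Suppose $C$ contains neither kind of variable. Then $C$ is not bad, so at most one of its variables flips in each early round, and only when free. Thus $C$ never passes from satisfied to violated, and it is violated at all times $0,\dots,R$. But by (i), a starter of $C$ is free at its first mark. It flips and satisfies $C$, a contradiction. □

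### B.3 The core

We grow a set $K$ of variables and a set $E$ of constraints. Adding a constraint to $E$ always adds its variables to $K$. A light constraint outside $E$ that meets $K$ is *pendant*. A variable of $C\notin E$ is *anchored* if it lies in $K$ or in a pendant constraint other than $C$. Let $r(C)=2$ for light $C$, and $r(C)=\operatorname{cost}(C)-1$ for heavy $C$.

1. Put all rash variables in $K$.
2. Add the bad constraints one at a time.
3. While some $C\notin E$ has at least $r(C)$ anchored variables, choose $r(C)$ of them. Add $C$, together with one anchoring pendant constraint for each chosen variable outside $K$.

The final hypergraph $(K,E)$ is the *core*. Constraints that are neither in $E$ nor pendant are *remote*. The cost of a set of constraints is the sum of their costs.

**Lemma 2 (Confinement).** *From time $R$ on, no remote constraint is ever violated, and each pendant constraint is violated in at most $R$ rounds.*

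*Proof.* Let $K^+$ consist of $K$ and all variables of pendant constraints. Since step 3 has terminated:

- A pendant constraint has exactly one variable in $K$. Its other $k-1$ *outer* variables lie in no other non-remote constraint.
- A light remote constraint has at most one variable in $K^+$, and that variable is outer.
- A heavy remote constraint of cost $j$ has at most $j-2$ variables in $K^+$.

We prove by induction on $i\ge R$ that, up to time $i$, no remote constraint is violated and only variables of $K^+$ have changed. Lemma 1(ii) gives the case $i=R$. Assume the statement at $i$. Then heavy remote constraints have stayed at distance at least 2 from violation, so they have had no supporter.

Consider a pendant constraint $C$ during rounds $R,\dots,i$. Its outer variables are flagged exactly when $C$ is violated, so they read their late entries in step. None is rash and no two clash. In each of the first $R$ rounds in which $C$ is violated, at most one of them therefore flips. After one such flip, the outer variables disagree with every forbidden pattern of $C$, so they are not flagged again.

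Some outer variable $y$ is a spare. By Lemma 1(i), it supports nothing under $\sigma$. Until $y$ flips, the light remote constraints containing it are unchanged, so $y$ is free whenever $C$ is violated. Hence an outer variable flips no later than the first late mark of $y$. It follows that $C$ is violated in at most $R$ of the rounds $R,\dots,i$.

In round $i$, outer variables thus read only entries on their cards, and so they flip only when free. Light remote constraints remain satisfied. Every flagged variable lies in $K^+$, so heavy remote constraints remain satisfied too. This completes the induction. □

**Lemma 3 (Large components contain many seeds).** *Let $s_0\geq1$ be an integer. If a component of the core has cost at least $s_0$, then some connected set $T$ has cost $s\in[s_0,k^2s_0]$ and satisfies*
$$s\le6\operatorname{seeds}(T)+5\operatorname{ex}(T).$$

*Proof.* One addition in step 2 or 3 merges at most $k^2$ components and adds cost at most $2k$. So the first component $T$ to reach cost $s_0$ has cost at most $k^2s_0$.

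Track $|K|-(k-1)|E|$ over the operations that built $T$. Its final value is $1-\operatorname{ex}(T)$. Each seed raises it by at most 1. An addition in step 3 with $r=r(C)$ lowers it by at least $r-1$, and adds cost at most $2r+1\le5(r-1)$. Hence $\sum(r-1)\le\operatorname{seeds}(T)+\operatorname{ex}(T)$. Adding the cost of the bad constraints gives the claim. □

### B.4 Large components are unlikely

For $s\ge100$, call a connected set $T$ *$s$-admissible* if $1\le|T|\le s$ and
$$\operatorname{ex}(T)+\operatorname{load}(T)\le2^{-k/3}s.$$
This depends only on the hypergraph. Let $W(T,s)$ be the event that $T$ has cost at most $s$ and at least $s/7$ seeds. If the set in Lemma 3 is $s$-admissible, then $W(T,s)$ occurs.

**Lemma 4 (Random signs).** *Under (3), with independent uniform signs, every variable $x_0$ satisfies*
$$\sum_{T\ s\text{-admissible},\ x_0\in V(T)}\Pr[W(T,s)]\le k^{-s}.$$

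*Proof.* **Deferred signs.** Give each query an independent uniform number $U\in[0,1]$. If earlier answers determine its answer, use that answer. Otherwise answer yes when $U\le1/(M-j)$, where $j$ signs of the constraint have been excluded so far. After all queries, draw each undiscovered sign uniformly from those not excluded, using fresh randomness. This produces independent uniform signs.

A constraint can be discovered only by a query with $U\le p$, where
$$p=\frac1{M-k^2-2kR}\le\frac2M,\qquad (1-p)^D\ge0.99\,e^{11}\,\frac{\ln k}{k}.$$

**Exploring $T$.** Fix $T$ and put $n=|T|$. Explore it breadth first from $x_0$, using fixed orders on variables and constraints. Each constraint is reached from a *parent* variable. Let $d_x$ count the constraints with parent $x$. Call a constraint *fresh* if its other $k-1$ variables are all new when it is reached. At most $\operatorname{ex}(T)$ constraints are not fresh.

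**An independent substitute for luck.** For $x\in V(T)$, consider the constraints outside $T$ among the first $\lfloor D\rfloor$ constraints containing $x$. Call $x$ *provisionally lucky* if its first test has $U>p$ in all of them. These events have probability at least $(1-p)^D$. They are independent of each other, of the cards, and of the numbers attached to $T$. Define provisional starters and spares accordingly.

Suppose a provisionally lucky variable is not lucky. Then either its degree exceeds $D$, or a constraint of $T$ is discovered at its first test. Each constraint is discovered at most once, so there are at most $n+\operatorname{load}(T)\le1.01s$ such variables.

For fresh $C$, let $\xi_C$ be the sum of three terms:

- the number of rash variables among its new variables;
- the indicator that $C$ contains a clashing pair;
- the indicator that its new variables include fewer than 200 provisional starters or fewer than 200 provisional spares.

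Put $\Xi=\sum_C\xi_C$. A fresh bad constraint with $\xi_C=0$ has at least 198 new variables that are provisionally lucky but not lucky. Therefore
$$\operatorname{seeds}(T)\le1+(k+1)\operatorname{ex}(T)+\frac{s}{100}+\Xi,$$
and $W(T,s)$ implies $\Xi\ge s/10$.

Condition on the cards and provisional luck of the variables reached before $C$. Each new variable is independently rash with probability at most $2Rb+(2Ra)^k/k!\le3k^{-500}$. A clash has probability at most $k^2\cdot ka\le k^{-497}$. Since $(1-a)^R\in[0.36,0.37]$, the numbers of provisional starters and spares each have mean at least $10^4\ln k$. By the Chernoff bound, the last indicator has probability at most $2k^{-1000}$.

With $\Lambda=k^{140}$, the conditional expectation of $\Lambda^{\xi_C}$ is thus at most
$$1+2\Lambda^2k^{-497}+\Lambda^2\big((1+3\Lambda k^{-500})^k-1\big)\le2.$$
Multiplying over fresh constraints and applying Markov's inequality gives
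$$\Pr[\Xi\ge s/10]\le2^nk^{-14s}.\tag{4}$$

**The probability of prescribed costs.** Condition on all cards and on all numbers attached to constraints outside $T$. This determines $\Xi$.

For $C\in T$ to be light, one of its own numbers must be at most $p$. These necessary events are independent and have probabilities at most $2Q(C)/M$. Given the entire query phase, undiscovered constraints have independent costs, and cost $j$ has probability at most $2k^j/M$. There are at most $2^s$ cost vectors of total at most $s$. Hence
$$\Pr[W(T,s)]\le(2k)^s\Big(\frac2M\Big)^n\,\mathbb E\Big[\mathbf 1\{\Xi\ge s/10\}\prod_{C\in T}Q(C)\Big].\tag{5}$$

If $C$ has parent $x$, then
$$Q(C)\le k^2(1+\nu(x))\exp\Big(\frac1k\sum_{y\in C\setminus\{x\}}\nu(y)\Big).$$
For each parent $x$, put $\kappa_x=\max(1,\deg x/D)$ and use
$$(1+\nu(x))^{d_x}\le d_x!\,\kappa_x^{-d_x}e^{\kappa_x(1+\nu(x))}.$$
For parents of degree above $D$ and for constraints that are not fresh, bound $\nu$ by $R$ in the exponentials. Together they contribute at most $\exp\big((R+1)(\operatorname{load}(T)+\operatorname{ex}(T))\big)\le e^s$. We obtain
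$$\prod_{C\in T}Q(C)\le e^s(ek^2D)^n\Big(\prod_x\frac{d_x!}{(\deg x)^{d_x}}\Big)\exp\Big(\sum_x\lambda_x\nu(x)\Big),$$
with deterministic coefficients $0\le\lambda_x\le2$ satisfying $\sum_x\lambda_x\le2n$.

The $\nu(x)$ are independent binomial variables of mean at most $1.01$. So $\mathbb E\exp(2\sum_x\lambda_x\nu(x))\le e^{56n}$. By Cauchy–Schwarz, (4), (5), and $D/M\le\ln k$,
$$\Pr[W(T,s)]\le\big(C_0k^3\ln k\big)^s\,k^{-7s}\prod_x\frac{d_x!}{(\deg x)^{d_x}},\tag{6}$$
where $C_0$ is an absolute constant.

**Summing over $T$.** For given $n$, the sequence $(d_x)$, listed in exploration order and padded with zeros, has at most $\binom{kn+n}{n}\le(e(k+1))^n$ possible values. Given this sequence, the exploration has at most $(\deg x)^{d_x}/d_x!$ choices at $x$. So the last product in (6) sums to at most 1 over the sets with that sequence. For large $k$, the total is at most $s\,k^{5s}k^{-7s}\le k^{-s}$. □

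We next remove the randomness of the signs. Suppose the maximum degree is at most $D$. Obtain $T^+$ from $T$ by adding, $R+1$ times, all constraints that meet the current set. Then $T^+$ is connected, and $|T^+|\le\Gamma|T|$ with $\Gamma=(kD)^{R+1}$.

**Lemma 5 (Arbitrary NAE signs).** *For a fixed NAE formula, $W(T,s)$ depends only on the initial values and cards of $V(T^+)$. Its probability is at most $2^{\operatorname{ex}(T^+)}$ times its probability under independent uniform signs.*

*Proof.* Let $\omega_C$ be a forbidden pattern of $C$. Let $\eta_C$ be the class of $Z_0|_C+\omega_C$ in $\mathbb F_2^C$ modulo the all-ones vector. Which variables flip, and how queries are answered, depend only on $\eta$ and the marks.

In one round, influence travels through one constraint. The event $W(T,s)$ concerns only cards and the first $R$ rounds at constraints meeting $T$. It is therefore a function of $(\eta_C)_{C\in T^+}$ and the cards of $V(T^+)$.

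Under random signs, this vector is uniform on a binary space of dimension $(k-1)|T^+|$. Under fixed signs, it is an affine function of the uniform vector $Z_0|_{V(T^+)}$. Since $T^+$ is connected, the linear part has only the two constant vectors in its kernel. The vector is thus uniform on an affine subspace of dimension $|V(T^+)|-1$, which has codimension $\operatorname{ex}(T^+)$. □

### B.5 Solving the components

*Proof of Theorem 2.* Put $s_0=\lceil\ln L\rceil$. For $s\in[s_0,k^2s_0]$, conditions (S1) and (S2) make every connected set of at most $s$ constraints $s$-admissible. In case (b), (S1) also gives $\operatorname{ex}(T^+)\le\delta\Gamma s+2\le s$. By Lemmas 3–5, in either case every core component has cost below $s_0$, except with probability at most
$$L\sum_{s\ge s_0}(2/k)^s\le L^{-2}.$$

**Locks.** Let $v(C)$ be the number of rounds $i\ge R$ in which $C$ is violated. For distinct $x,y\in C$, call such a round a *lock* if $x$ flips and $y$ does not. Given the past, each violated round is a lock with probability at least $b(1-a)\ge b/2$.

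By comparison with a binomial variable, the probability that $C$ is violated in at least $\ell$ rounds, with fewer than $b\ell/4$ locks among the first $\ell$, is at most $e^{-b\ell/16}$. By (S2), the maximum degree is $O_k(\ln L)$. Take a union bound over $C$, $x$, $y$ and $\ell\ge64b^{-1}\ln L$. Except with probability $L^{-2}$, every triple $(C,x,y)$ satisfies
$$v(C)\le b^{-1}\max\{64\ln L,\ 4\cdot\#\text{locks}\}.\tag{7}$$

**Layers.** Fix a core component. Its *family* consists of its constraints and the pendant constraints that meet it. Different families have disjoint variables. By Lemma 2, a family that is entirely satisfied stays so. It is therefore satisfied by time $R+\sum_Cv(C)$, with the sum over the family.

Layer 0 consists of the pendant constraints. Each later layer consists of those remaining constraints that have at least two *private* variables, meaning variables in no other remaining constraint.

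By (S1), any $n\ge1$ remaining constraints cover at least $(k-3)n$ variables. So at most $6n$ of their $kn$ incidences are not private, and at most $6n/(k-1)\le7n/k$ constraints remain after the next layer. There are thus at most $1+\ln s_0/\ln(k/7)$ layers after layer 0.

Let $\Theta_j$ be the sum of $v(C)$ over layers $0,\dots,j$. Lemma 2 gives $\Theta_0=O_k(\ln^2L)$.

Take $C$ in layer $j+1$, with private variables $x,y$. After a lock, the values of $x,y$ disagree with every forbidden pattern of $C$. Before $C$ can be violated again, one of them must flip while $C$ is satisfied. That flip requires a violated constraint from an earlier layer. Hence
$$\#\text{locks}\le1+\sum_{C'\text{ in layers }\le j,\ C'\cap\{x,y\}\ne\varnothing}v(C').$$
Private variables of different constraints in one layer are distinct, so each $C'$ is counted at most $k$ times across the layer. By (7),
$$\Theta_{j+1}\le\frac{5k}{b}\Theta_j+\frac{64s_0\ln L}{b}.$$

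The total over the family is therefore at most
$$O_k(\ln^2L)\cdot s_0^{\,\ln(5k/b)/\ln(k/7)}.$$
Since $b\ge k^{-1100}$, this is $o((\ln L)^{1200})$ for large $k$. The bound holds for all families at once, so the focused chain reaches a solution in that many rounds.

**Returning to Algorithm 1.** Since $u_I\le L^{-2}$, the algorithm can be coupled with the focused chain for $(\ln L)^{1200}$ rounds, except with probability $(\ln L)^{1200}/L$. By Theorem 1, it stops exactly at the first solution. The total failure probability is below $L^{-1/2}$ for large $L$. □

### B.6 Sparse hypergraphs

*Proof of Proposition 1.* **Large girth.** We recall why a graph with $N$ vertices and girth above $2r$ has at most $N^{1+1/r}$ edges. Around any vertex, some ball $B_j$ with $j<r$ satisfies $|B_{j+1}|\le N^{1/r}|B_j|$. The edges touching $B_j$ form a tree on $B_{j+1}$. Delete $B_j$ and repeat.

Apply this to the incidence graph of $n\le\ln^2L$ constraints $T$, which has $N=n+|V(T)|$ vertices and $kn$ edges. For large $G(k)$ we have $N^{1/r}\le1+\delta/k$. So $N\ge(k-\delta)n$, which gives (S1). Condition (S2) is immediate.

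**Random formulas, (S1).** For $v\le kn$, the expected number of sets of $n$ constraints covering exactly $v$ variables is at most
$$\binom Lv\binom mn\Big(\frac vL\Big)^{kn}\le C_k^{\,n}\Big(\frac{kn}L\Big)^{(k-1)n-v},$$
where $C_k$ depends only on $k$. If (S1) fails, the last exponent exceeds $1+\delta n$. The sum over $v$ and $n\le\ln^2L$ is $o(1)$.

**Random formulas, (S2).** The mean degree $\bar d$ is at most $D(1-4\zeta)$, where $\zeta=1/(4\ln k)$. By the exploration count in Lemma 4, the expected number of connected sets of $n$ constraints is at most $L(e(k+1)\bar d)^n\le L4^{kn}$.

Condition on the constraints of one such set $T$, and fix $U\subseteq V(T)$. Let $Y$ count the incidences of $U$ with the other constraints. If (S2) fails and $U$ is the set of variables of degree above $D$, then
$$Y\ge y-kn\ge(1-\zeta)y,\qquad\text{where } y=D\max\{|U|,\ 2^{-k/2}(n+\ln L)\}.$$
The other constraints are independent, and each meets $U$ more than once with probability $O_k(|U|^2/L^2)$. Therefore
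$$\ln\mathbb Ee^{\zeta Y}\le\bar d\,|U|(e^\zeta-1)+o(1)\le\zeta(1-3\zeta)y+o(1).$$
The failure probability is at most $2e^{-2\zeta^2y}\le\exp(-2^{k/3}(n+\ln L))$. Summing over the at most $2^{kn}$ sets $U$, over $T$, and over $n$ gives $o(1)$. □

### B.7 Coloring at constant girth

We use the following form of the local lemma (see Molloy & Reed, 2002). Consider finitely many events determined by independent random variables. Suppose that, for each event, the events sharing a variable with it, itself included, have total probability at most $1/8$. Then with positive probability none occurs.

*Proof of Theorem 3.* Run the focused chain with $a=k^{-500}$ and $b=k^{-1000}$, so that $R=k^{500}$ and $\Gamma\le2^{3kR}$. Put $s_0=k^{502}$. Consider the events $W(T,s)$ with $s\in[s_0,k^2s_0]$, $T$ connected, and $|T|\le s$.

The incidence graph of $T^+$ has diameter at most $3k^{504}$. If it had a cycle, it would have one of length at most $6k^{504}+1$, contrary to the girth assumption. So $\operatorname{ex}(T^+)=\operatorname{ex}(T)=0$, and $T$ is $s$-admissible.

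By Lemma 5, each event depends on the initial values and cards of at most $k^3s_0\Gamma$ variables. If it depends on $x$, then $V(T)$ contains one of the at most $\Gamma$ variables within distance $R+1$ of $x$. By Lemmas 4 and 5, the events depending on $x$ have total probability at most $2\Gamma k^{-s_0}$. Since
$$2k^3s_0\Gamma^2k^{-s_0}\le\tfrac18,$$
with positive probability no event occurs. By Lemma 3, every core component then has fewer than $s_0$ constraints and is a tree.

Almost surely, a constraint that is violated infinitely often has infinitely many locks for each pair of its variables. The layers of Section B.5 exhaust every tree component. Lemma 2 and the bound on locks then show, by induction on layers, that every $v(C)$ is finite. With positive probability the chain therefore reaches a solution, so a solution exists. □

## C Related Work

**Equilibrium and diffusion models.** Anonymous (2027) introduces the objective and the stay-probability test, and proves recognition and convergence at the unrestricted population optimum. We keep that framework, with a clean-input weight, a higher threshold, and damped updates. Our guarantees hold for a restricted model fitted to one example. Bhatt et al. (2026) study learned and belief propagation denoisers for time-dependent diffusion on random constraint problems, with uniform sampling as the goal.

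**Local search.** Flipping only variables of violated constraints goes back to Papadimitriou (1991). Preferring flips that break nothing is the heuristic of Selman et al. (1994), and Seitz et al. (2005) study related focused rules empirically. Theorem 1 says that cross-entropy learns a parallel rule of this familiar kind. Coja-Oghlan & Frieze (2014) use deferred decisions to analyze the plain random walk up to density of order $2^k/k$.

**Random $k$-SAT.** The three-phase algorithm Fix (Coja-Oghlan, 2010) first reached density $(1-o_k(1))2^k\ln k/k$. We take from it the count of safe variables and the idea of treating a small residual problem separately. Two recent preprints give polynomial-time samplers up to the reconstruction threshold (arXiv:2612.35227; arXiv:2612.37672). Corollary 2 therefore sets no density record, and we do not claim that sampling is hard in its range. Its contribution is the polylogarithmic number of parallel calls to a trained, memoryless model. Bresler & Huang (2021) rule out low-degree polynomial algorithms beyond about $4.911\cdot2^k\ln k/k$.

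**Worst-case formulas.** Reducing a problem to logarithmic components after a random phase is due to Beck (1991). Moser & Tardos (2010) solve all formulas in the local lemma range, with no girth assumption. Kozik & Shabanov (2016) use recoloring to 2-color simple hypergraphs of edge degree up to $ck2^k$, which covers vertex degree $c2^k$. At the price of large girth, Corollary 1 and Theorem 3 carry the worst-case degree to the clustering scale of random formulas.
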